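\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{assu}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\V}{\mathbf{V}}
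\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ic}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tn}[1]{\|#1\|_{\mathrm{tr}}}
\allowdisplaybreaks

\begin{document}

\title{Spectral analysis of long-memory time series in moderately high dimensions: free stable laws and an inertia formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The eigenvalues of the difference between a symmetrized sample autocovariance matrix and its expectation are studied for real, stationary, fractionally integrated linear processes whose dimension $p$ and sample size $n$ diverge with $p/n\to0$. The innovations have i.i.d.\ entries with finite fourth moment, and the short-memory filter is equicontinuous and well conditioned. The memory parameters $d_1,\ldots,d_p$ stay away from $\pm1/2$ and do not cluster around $1/4$ unless they equal it. The coefficient matrices need not be symmetric or commute. It is shown that one deterministic equation approximates the empirical spectral distribution in Kolmogorov distance, in probability, without any rescaling and for an arbitrary invertible mixing matrix. If the coordinates share a memory parameter $d>1/4$, and the low-frequency covariance matrix is bounded and has a nonzero limiting spectrum, the scale $\sqrt{p/n}$ of short-memory theory becomes $(p/n)^{1-2d}$, and a free stable law of index $1/(2d)$ takes over the role of the semicircle law. For equal or unequal memory parameters, the number of negative eigenvalues is $2\sum_j\max(d_j,1/4)+o_P(p)$, whatever the remaining features of the model. This formula gives a consistent, affine invariant estimator of the average of the $\max(d_j,1/4)$.
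\end{abstract}

\section{Introduction}\label{sec:intro}

This article describes the bulk of the spectrum of $\bS_\tau-\Sigma_\tau$, where $\bS_\tau$ is the symmetrized lag-$\tau$ sample autocovariance matrix of a $p$-dimensional time series with long memory, $\Sigma_\tau$ is its expectation, and $p\to\infty$ with $p/n\to0$. These eigenvalues measure the estimation error of $\bS_\tau$ direction by direction. For independent observations, \citet{BY} proved that they follow the semicircle law on the scale $\sqrt{p/n}$. \citet{WAP} found the limiting spectral distribution (LSD), on the same scale, for linear processes with Hermitian, simultaneously diagonalizable and absolutely summable coefficients. \citet{BB} treated noncommuting coefficients by free probability. The kernel that determines the LSD in \citet{WAP} is an integral of a product of two spectral densities. It is infinite when the memory parameter is $1/4$ or larger, so that theory gives neither the scale nor the shape of the error for strongly dependent data.

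The two neighboring regimes are better understood. For fixed $p$, sample autocovariances have non-Gaussian limits once the memory parameter exceeds $1/4$; see \citet{Hos}, \citet{Chu} and \citet{HK}. \citet{NZ} approximate the Wishart matrix of independent fractional Gaussian noises by a Rosenblatt--Wishart matrix when $p$ is smaller than a suitable power of $n$. For $p/n\to c>0$, \citet{LAP} obtained the LSD of $\bS_\tau$ under short memory, \citet{MP} obtained that of $\bS_0$ for independent long-memory rows, and \citet{MNT} studied the largest eigenvalue. In that regime the value $1/4$ does not affect the scale of the bulk. \citet{HiK} show that square summability of the correlations is the threshold for a finite fourth spectral moment in a related Wigner-type model. The long-memory results below appear to be new even for independent Gaussian coordinates.

The main contribution is a description of the spectrum for the fractionally integrated model of Assumptions \ref{assu:Z} and \ref{assu:A}, in which each coordinate may have its own memory parameter $d_j$. The eigenvalues then occupy a continuum of scales, and in general no renormalization captures all of them. Theorem \ref{thm:kol} gives a deterministic approximation in Kolmogorov distance, which holds at all scales at once and needs no bound on the mixing matrix. Theorem \ref{thm:stable} shows that a common memory parameter $d>1/4$ produces a free stable law of index $1/(2d)$, deformed by the limiting spectrum of a bounded low-frequency covariance matrix. Theorem \ref{thm:inertia} shows that the proportion of negative eigenvalues is asymptotically
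\[
\frac2p\sum_{j=1}^p\max(d_j,1/4).
\]
For a well conditioned mixing matrix it also gives the joint distribution of the signs and orders of magnitude of the eigenvalues. The displayed formula does not involve the lag, the mixing matrix, the short-memory dynamics or the law of the innovations, although the spectral distribution depends on the first three. For a common $d$ it reduces to the positivity parameter of a totally skewed free stable law \citep{HaK}, which equals that of the classical stable law \citep{Zol}. For unequal $d_j$ the underlying matrix equation is not solved explicitly. The formula comes from continuing its scaling symmetry into the complex plane. All convergence statements are in probability. Unit roots and individual extreme eigenvalues are not treated.

Section \ref{sec:main} states the results and explains them informally. Examples and applications are in Sections \ref{sec:ex} and \ref{sec:app}. Sections \ref{sec:pf:gen}--\ref{sec:pf:inertia} contain the proofs, and standard tools are listed in the Appendix.

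\section{Main results}\label{sec:main}

\subsection{Assumptions}

Write $\tr=p^{-1}\Tr$ and $\Im\A=(\A-\A^*)/(2\ic)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\tn{\A}=\tr(\A^*\A)^{1/2}$. Inequalities between Hermitian matrices refer to the semidefinite order, and strict inequalities to definiteness. The numbers of positive and negative eigenvalues are $n_+(\A)$ and $n_-(\A)$. The Stieltjes transform of a measure $\mu$ is $\int(x-z)^{-1}d\mu(x)$, $z\in\mC^+$. Throughout, $\eps=p/n$, and model parameters may depend on $n$.

Consider the linear process and transfer function
\begin{equation}\label{eq:proc}
X_t=\sum_{\ell\in\mathbb Z}\A_\ell Z_{t-\ell},\qquad
\Psi(\theta)=\sum_{\ell\in\mathbb Z}\A_\ell e^{\ic\ell\theta},
\end{equation}
where the $\A_\ell$ are real $p\times r$ matrices, $r$ is arbitrary and $\sum_\ell\|\A_\ell\|^2<\infty$. For a fixed lag $\tau\ge0$, put
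\[
\bS_\tau=\frac1{2n}\sum_{t=1}^n\big(X_tX_{t-\tau}^\top+X_{t-\tau}X_t^\top\big),\qquad
\Sigma_\tau=\mE\bS_\tau=\frac1{2\pi}\int_{-\pi}^\pi\cos(\tau\theta)\Psi(\theta)\Psi(\theta)^*d\theta .
\]
Let $\lambda_1,\ldots,\lambda_p$ be the eigenvalues of $\bS_\tau-\Sigma_\tau$ and $\hat F_\tau$ their empirical spectral distribution (ESD).

\begin{assu}\label{assu:Z}
The entries $Z_{jt}$ are real and i.i.d.\ with a fixed law, $\mE Z_{jt}=0$, $\mE Z_{jt}^2=1$ and $\mE Z_{jt}^4<\infty$.
\end{assu}

\begin{assu}\label{assu:A}
The dimension satisfies $p\to\infty$ and $p/n\to0$, and
$\Psi(\theta)=\B\,(1-e^{\ic\theta})^{-\D}\,\Phi(\theta)$, where
\begin{itemize}\itemsep0pt
\item[{\bf A1}] $\B$ is a real invertible $p\times p$ matrix;
\item[{\bf A2}] $\D=\mathrm{diag}(d_1,\ldots,d_p)$ and $|d_j|\le\bar d$ for a constant $\bar d\in(1/4,1/2)$;
\item[{\bf A3}] the $2\pi$-periodic functions $\Phi$ have real Fourier coefficients, are equicontinuous in operator norm, and satisfy $c_0\I\le\Phi\Phi^*\le c_0^{-1}\I$ for a constant $c_0>0$;
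\item[{\bf A4}] $\delta_\eta:=\limsup_n p^{-1}\#\{j\colon 0<|d_j-1/4|<\eta\}\to0$ as $\eta\to0$.
\end{itemize}
\end{assu}

Thus the $j$th coordinate of $\B^{-1}X_t$ is integrated of order $d_j$. Since no norm of $\B$ is restricted, strong factors and stationary fractional cointegration are allowed. Condition {\bf A4} holds if the $d_j$ take values in a fixed finite set, or if their empirical distribution has a limit without an atom at $1/4$.

\subsection{Results for fractionally integrated processes}

\begin{thm}\label{thm:kol}
Let Assumptions \ref{assu:Z} and \ref{assu:A} hold, and put $\mathbf f_\tau(\theta)=\cos(\tau\theta)\Psi(\theta)\Psi(\theta)^*$. For each $z\in\mC^+$ the equation
\begin{equation}\label{eq:master}
\G(z)^{-1}=-z\I-\frac1{2\pi}\int_{-\pi}^\pi\frac{\Tr[\mathbf f_\tau(\theta)\G(z)]}{n+\Tr[\mathbf f_\tau(\theta)\G(z)]}\,\mathbf f_\tau(\theta)\,d\theta
\end{equation}
has exactly one solution with $\Im\G(z)>0$. The function $\tr\G(z)$ is the Stieltjes transform of a probability distribution $F_{\tau,n}$, and
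\[
\sup_{x\in\mR}\big|\hat F_\tau(x)-F_{\tau,n}(x)\big|\to0\qquad\mbox{in probability.}
\]
\end{thm}

When the memory parameters coincide, there is a single scale and the equation becomes scalar.

\begin{thm}\label{thm:stable}
Let Assumptions \ref{assu:Z} and \ref{assu:A} hold with $d_1=\cdots=d_p=d$ for a fixed $d\in[1/4,1/2)$. Suppose that $\|\B\|$ is bounded and that the ESD of $\Omega=\B\Phi(0)\Phi(0)^\top\B^\top$ converges to a distribution $F^\Omega$ that is not concentrated at zero. Put $\alpha=1/(2d)$ and
\[
(a_n,c_\alpha)=\begin{cases}\big((n/p)^{1-2d},\ \alpha/|\sin\pi\alpha|\big),&d>1/4,\\[2pt]
\big([n/(p\log(n/p))]^{1/2},\ 1/\pi\big),&d=1/4.\end{cases}
\]
Then the ESD of $a_n(\bS_\tau-\Sigma_\tau)$ converges weakly in probability to a distribution that does not depend on $\tau$. Its Stieltjes transform $s$ is given by
\begin{equation}\label{eq:stable}
s(z)=-\int\frac{dF^\Omega(\omega)}{z+c_\alpha\omega\kappa(z)^{\alpha-1}},\qquad
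\kappa(z)=-\int\frac{\omega\,dF^\Omega(\omega)}{z+c_\alpha\omega\kappa(z)^{\alpha-1}},
\end{equation}
where $\kappa(z)$ is the unique solution in $\mC^+$ and powers are principal.
\end{thm}

The next result allows unequal memory parameters. Write $d^*=\max(d,1/4)$.

\begin{thm}\label{thm:inertia}
Let Assumptions \ref{assu:Z} and \ref{assu:A} hold.

(a) Then
\[
n_-(\bS_\tau-\Sigma_\tau)=\sum_{j=1}^p2d_j^*+o_P(p),\qquad
n_+(\bS_\tau-\Sigma_\tau)=\sum_{j=1}^p(1-2d_j^*)+o_P(p).
\]

(b) Suppose in addition that $\|\B\|$ and $\|\B^{-1}\|$ are bounded and that the ESD of $\D$ converges to $F^D$. For every $s\ne1/4$ that is not an atom of $F^D$, in probability,
\begin{align*}
p^{-1}\#\{i\colon\lambda_i>(p/n)^{1-2s}\}&\to\int_{\{d^*>s\}}(1-2d^*)\,F^D(\mathrm dd),\\
p^{-1}\#\{i\colon\lambda_i<-(p/n)^{1-2s}\}&\to\int_{\{d^*>s\}}2d^*\,F^D(\mathrm dd).
\end{align*}
\end{thm}

In words, the counts are those that would arise if each $d_j$ contributed one eigenvalue of size $(p/n)^{1-2d_j^*+o(1)}$, negative with probability $2d_j^*$.

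\subsection{Intuition}

After a Fourier transform in time, $\bS_\tau$ is roughly a sum of $n$ rank-one matrices, one for each Fourier frequency. With a common memory parameter $d$, the term at frequency $\theta=u\,p/n$ has norm of order $(p/n)^{1-2d}|u|^{-2d}$, and each unit interval of $u$ contains of the order of $p$ terms. If $d<1/4$, then $\int^\infty u^{-4d}du$ diverges. The many small terms dominate, and a semicircular limit results. If $d>1/4$, then the lowest $O(p)$ frequencies dominate, however large $n$ is. A sum of $O(p)$ rank-one matrices in dimension $p$ does not average out. Its limit is freely infinitely divisible, as in the matrix models of \citet{BG} and \citet{CD}, and here the jumps are $|u|^{-2d}$. Rare large positive jumps are balanced by a negative drift, which explains the excess of negative eigenvalues.

For unequal $d_j$, the number of eigenvalues below $x$ is $n_-(\bS_\tau-\Sigma_\tau-x\I)$. This number is invariant under congruence, so each coordinate can be normalized at its own rate. The price is a deterministic shift of unbounded norm, which the following theorem permits.

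\subsection{Extension to general linear processes}

For an arbitrary process \eqref{eq:proc}, let $d\Lambda=(2\pi\eps)^{-1}d\theta$ on $[-\pi,\pi]$ and $\h=\cos(\tau\theta)\Psi\Psi^*$. Put $\M=\eps^{-1}(\bS_\tau-\Sigma_\tau)$; any other normalization can be absorbed into $\Psi$. For a $p\times p$ matrix $\bb$ with $\Im\bb<0$, let $\G(\bb)$ be the solution with $\Im\G>0$ of
\begin{equation}\label{eq:dyson}
\G^{-1}=\bb-\cQ(\G),\qquad \cQ(\G)=\int\frac{\tr(\h\G)}{1+\tr(\h\G)}\,\h\,d\Lambda .
\end{equation}
It exists and is unique by Lemma \ref{lem:exist}. This is a centered version of the equations of Mar\v{c}enko--Pastur type in \citet{LAP}. With $\varpi(x)=\min(x^2,x^4)$, the conditions are
\begin{itemize}\itemsep0pt
\item[{\bf G1}] $\sup_n\int\varpi(\|\Psi\|)\,d\Lambda<\infty$ and $\lim_{K\to\infty}\limsup_n\int_{\{\|\Psi\|>K\}}\|\Psi\|^2d\Lambda=0$;
\item[{\bf G2}] $\sup_{|s|\le C/n}\int\varpi(\|\Psi(\cdot+s)-\Psi\|)\,d\Lambda\to0$ for every $C>0$.
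\end{itemize}

\begin{thm}\label{thm:gen}
Let $p\to\infty$ and $n\ge p$, and let Assumption \ref{assu:Z}, {\bf G1} and {\bf G2} hold. Then $\mE\tn{\M}$ is bounded and, for every $v>0$,
\[
\sup_{\Im\bb\le-v\I,\ \|\N\|\le1}\mE\big|\tr\N[(\M+\bb)^{-1}-\G(\bb)]\big|\to0 .
\]
\end{thm}

\section{Examples}\label{sec:ex}

\begin{exa}\rm
Let the coordinates be independent FARIMA$(0,d,0)$ processes with $1/4<d<1/2$. Then $\Omega=\I$ and \eqref{eq:stable} reads
\[
c_\alpha s(z)^\alpha+zs(z)+1=0 .
\]
This is the centered free $\alpha$-stable law \citep{BP} with L\'evy measure $(\alpha/\pi)x^{-1-\alpha}dx$ on $(0,\infty)$. It has infinite variance. At $d=1/4$ the limit is the semicircle law with variance $1/\pi$.
\end{exa}

\begin{exa}\rm
Let $\Phi(\theta)=(\I-\Phi_1e^{\ic\theta})^{-1}(\I+\Theta_1e^{\ic\theta})$, where $\Phi_1$ and $\Theta_1$ are any real $p\times p$ matrices with norms at most a constant $\varrho<1$. Let the $d_j$ be equally spaced in $[0,2/5]$. For every invertible $\B$ and every lag, the proportion of negative eigenvalues tends to $89/160$. If $\B=\I$, a proportion $3/8$ of the eigenvalues is polynomially larger than $\sqrt{p/n}$.
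\end{exa}

\begin{exa}\rm
If $\sum_\ell\sup_n\|\A_\ell\|<\infty$ and $p/n\to0$, then $\eps^{1/4}\Psi$ satisfies {\bf G1} and {\bf G2}. For this transfer function $\M=\sqrt{n/p}\,(\bS_\tau-\Sigma_\tau)$, with $\bS_\tau$ that of the original process, and
\[
\cQ(\G)=\frac1{2\pi}\int_{-\pi}^\pi\cos^2(\tau\theta)\tr(\Psi\Psi^*\G)\,\Psi\Psi^*d\theta+O(\sqrt\eps)
\]
for bounded $\G$. For simultaneously diagonalizable coefficients, the leading term gives the kernel of \citet{WAP}.
\end{exa}

\section{Applications}\label{sec:app}

Theorem \ref{thm:kol} gives the approximate proportion of directions in which the estimation error exceeds any prescribed level. The user need not decide which regime applies, or which normalization is appropriate.

Theorem \ref{thm:inertia}(a) can also be turned into a statistic that does not involve $\Sigma_\tau$. Let $\bS_0^{[m]}$ be the matrix $\bS_0$ computed from the first $m$ observations, and define
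\[
\hat d=\frac1{2p}\,n_-\big(\bS_0^{[m]}-\bS_0\big).
\]
This statistic is invariant under invertible linear transformations of the data. Centering at the sample means changes it by at most $1/p$, and makes it affine invariant.

\begin{cor}\label{cor:est}
Let Assumptions \ref{assu:Z} and \ref{assu:A} hold. If $p/m\to0$ and $m/n\to0$, then $\hat d-p^{-1}\sum_j\max(d_j,1/4)\to0$ in probability.
\end{cor}

In particular, $\hat d\to1/4$ exactly when $p^{-1}\sum_j(d_j-1/4)_+\to0$. A count of eigenvalues therefore detects whether a nonnegligible part of the panel has memory beyond the critical value. It requires no estimate of $\B$, which determines the linear combinations that carry the memory.

\section{Proof of Theorem \ref{thm:gen}}\label{sec:pf:gen}

\subsection{Existence, uniqueness and continuity of the solution}

A \emph{system} $(\Lambda,\h)$ consists of a $\sigma$-finite measure $\Lambda$ and a measurable function $\h$, each of whose values is a positive or negative semidefinite matrix, such that
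\[
m(\Lambda,\h)=\int\min(\|\h\|,\|\h\|^2)\,d\Lambda<\infty .
\]
Write $|\h|$ for whichever of $\pm\h$ is nonnegative, and $\kappa=\tr(\h\G)$. If $\Im\G>0$, then $|\Im\kappa|=\tr(|\h|\Im\G)$, so $|\kappa/(1+\kappa)|\le C\min(1,\|\h\|)$ locally uniformly in $\G$. Hence $\cQ$ is holomorphic on this domain, and
\begin{equation}\label{eq:imQ}
\Im\cQ(\G)=\int\frac{|\Im\kappa|}{|1+\kappa|^2}\,|\h|\,d\Lambda\ge0 .
\end{equation}
The next lemma is in the spirit of the results of \citet{HRS} on operator-valued semicircular laws.

\begin{lemma}\label{lem:exist}
For every system and every $\bb$ with $\Im\bb\le-v\I$, $v>0$, equation \eqref{eq:dyson} has exactly one solution with $\Im\G>0$. It is holomorphic in $\bb$ and satisfies $\|\G\|\le1/v$. For $v\ge2$,
\begin{equation}\label{eq:tail}
\tn{\G(\bb)-\bb^{-1}}\le m(\Lambda,\h)/v^2 .
\end{equation}
For Hermitian $\bH$, the function $\tr\G(\bH-z\I)$ is the Stieltjes transform of a probability measure.
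\end{lemma}

\begin{proof}
\emph{Step 1: a priori bounds.} For a solution, $\J=-\Im\G^{-1}=\Im\cQ(\G)-\Im\bb\ge v\I$. Therefore
\begin{equation}\label{eq:ward}
\Im\G=\G\J\G^*=\G^*\J\G,\qquad\|\G\|\le1/v .
\end{equation}
For any semidefinite $\h$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:key}
|\kappa|^2\le\tn{\h\G}^2\le\|\h\|\tr(|\h|\G\G^*)\le\|\h\|\,|\Im\kappa|/v\le\|\h\|\,|1+\kappa|/v .
\end{equation}
It follows that
\begin{equation}\label{eq:key2}
|1+\kappa|\ge\min\Big(\frac12,\frac v{4\|\h\|}\Big),\qquad
\frac{|\kappa|\,\tn{\h\G}}{|1+\kappa|}\le\frac{\|\h\|}v .
\end{equation}
The last ratio is also at most $2\|\h\|^2/v^2$ when $\|\h\|\le v/2$. Since $\G-\bb^{-1}=\bb^{-1}\cQ(\G)\G$, this proves \eqref{eq:tail}.

\emph{Step 2: uniqueness.} Let $\G_1,\G_2$ be solutions, possibly equal, and suppose that
\begin{equation}\label{eq:lin}
\Y=\G_1\Big(\int\frac{\tr(\h\Y)}{(1+\kappa_1)(1+\kappa_2)}\,\h\,d\Lambda\Big)\G_2 .
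\end{equation}
Let $c$ be the least constant for which $|x^*\Y y|^2\le c^2(x^*\Im\G_1\,x)(y^*\Im\G_2\,y)$ for all $x,y$. The spectral decomposition of $\h$ gives $|\tr\h\Y|\le c|\Im\kappa_1\Im\kappa_2|^{1/2}$. By \eqref{eq:imQ}, \eqref{eq:lin} and Cauchy--Schwarz,
\[
|x^*\Y y|^2\le c^2\big(x^*\G_1\Im\cQ(\G_1)\G_1^*x\big)\big(y^*\G_2^*\Im\cQ(\G_2)\G_2y\big).
\]
Since $\Im\cQ(\G_i)<\J_i$, \eqref{eq:ward} and the minimality of $c$ force $c=0$. The difference $\G_1-\G_2$ satisfies \eqref{eq:lin}, so the solution is unique. Taking $\G_1=\G_2$ shows that the linearization
\[
\mathcal B(\Y)=\G^{-1}\Y\G^{-1}-\int\frac{\tr(\h\Y)}{(1+\kappa)^2}\,\h\,d\Lambda
\]
is invertible.

\emph{Step 3: existence.} The set of $t\in[0,1]$ for which $(t\Lambda,\h)$ has a solution contains $0$. It is open by the implicit function theorem, which also gives holomorphy in $\bb$. To see that it is closed, let $t_i\to t$ and pass to a subsequence along which the solutions $\G_i$ converge to some $\G$. If $\G y=0$, then
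\[
y=\bb\G_iy-t_i\cQ(\G_i)\G_iy\to0
\]
by \eqref{eq:key2} and dominated convergence. So $\G$ is invertible, $\Im\G\ge v\G\G^*>0$, and $\G$ is a solution. Finally, $\tr\G(\bH-z\I)$ maps $\mC^+$ into itself, and \eqref{eq:tail} gives $-\ic v\tr\G(\bH-\ic v\I)\to1$ as $v\to\infty$.
\end{proof}

\begin{lemma}\label{lem:cont}
Let the systems $(\Lambda,\h_0)$ and $(\Lambda,\h_1)$ agree outside a set $A$, and let $\Im\bb\le-v\I$. Then $\tn{\G_1(\bb)-\G_0(\bb)}$ is at most
\begin{itemize}\itemsep0pt
\item[(a)] $2v^{-2}\int_A(\|\h_0\|+\|\h_1\|)\,d\Lambda$;
\item[(b)] $C_{K,v}\int_A(\|\h_0\|+\|\h_1\|)\|\h_0-\h_1\|\,d\Lambda$, if $\|\h_0\|,\|\h_1\|\le K$ on $A$;
\item[(c)] $C_v\int_A\|\h_0\|^3d\Lambda$, if $\h_1=-\h_0$ and $\|\h_0\|\le v/2$ on $A$.
\end{itemize}
\end{lemma}

\begin{proof}
The map $(1-t)\cQ_0+t\cQ_1$ belongs to a system on the disjoint union of two copies of the space. Let $\G_t$ be its solution. Fix $\|\N\|\le1$, and let $\dot\G_t$ be the derivative of $\G_t(\bb+s\N)$ at $s=0$. Then $\mathcal B(\dot\G_t)=-\N$ and $\mathcal B(\partial_t\G_t)=\cQ_1(\G_t)-\cQ_0(\G_t)$. Since $\mathcal B$ is symmetric for the bilinear form $\tr(\Y\Y')$,
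\[
\partial_t\tr(\N\G_t)=\int_A[\chi(\h_0)-\chi(\h_1)]\,d\Lambda,\qquad
\chi(\h)=\tr(\h\dot\G_t)\frac{\kappa}{1+\kappa},\quad\kappa=\tr(\h\G_t).
\]
Cauchy's estimate gives $\|\dot\G_t\|\le4/v^2$. For $\h\ne0$, the function $s\mapsto\tr(|\h|\G_t(\bb+s\N))$ maps the disc $|s|<v$ into $\mC^+$. By the Schwarz--Pick lemma, $|\tr\h\dot\G_t|\le2|\Im\kappa|/v$. Hence $|\chi(\h)|\le2|\kappa|/v\le2\|\h\|/v^2$, which gives (a). Part (b) follows from the lower bound on $|1+\kappa|$ in \eqref{eq:key2}. Part (c) follows from $\chi(\h)-\chi(-\h)=-2\tr(\h\dot\G_t)\kappa^2/(1-\kappa^2)$.
\end{proof}

\subsection{Reduction to a circular model}

Let $|\Psi|_a$ be the norm of $\|\Psi\|$ in $L^a(\Lambda)$. Let $X_t$ and $Y_t$ have transfer functions $\Psi_1$ and $\Psi_2$ and the same innovations. For a set $I$ of at most $n$ times, put $\W=p^{-1}\sum_{t\in I}(X_tY_{t-\tau}^\top-\mE X_tY_{t-\tau}^\top)$.

\begin{lemma}\label{lem:mom}
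$\mE\tn{\W}\le C\sqrt{|I|/n}\,\min\{|\Psi_1|_4|\Psi_2|_4,\ |\Psi_1|_2|\Psi_2|_\infty,\ |\Psi_1|_\infty|\Psi_2|_2,\ |\Psi_1|_2|\Psi_2|_2\}$.
\end{lemma}

\begin{proof}
Each entry of $p\W$ is a centered quadratic form in the innovations. By Lemma \ref{lem:quad}, its variance is at most
\[
C\iint\|\Psi_1(\theta)\|^2\|\Psi_2(\theta')\|^2\Big|\sum_{t\in I}e^{\ic t(\theta-\theta')}\Big|^2d\theta\,d\theta' .
\]
The kernel has mass $2\pi|I|$. Young's and H\"older's inequalities bound the display by $C|I|\eps$ times the square of any of the first three products. Now use $\tn{\W}^2\le\|\W\|_F^2/p$. The fourth bound follows from $\mE\tn{X_tY_{t-\tau}^\top}\le p^{-1}(\mE\|X_t\|^2\,\mE\|Y_t\|^2)^{1/2}\le\eps|\Psi_1|_2|\Psi_2|_2$.
\end{proof}

\emph{Step 1: truncation.} Put $\Psi^K=\Psi\min(1,K/\|\Psi\|)$ for $K\ge1$. By {\bf G1}, each of $\Psi$ and $\Psi^K$ is the sum of $\Psi^1$, which is bounded in $L^4\cap L^\infty$, and a function bounded in $L^2$, uniformly in $K$. Lemma \ref{lem:mom} and bilinearity show that $\mE\tn{\M}\le C$, and that replacing $\Psi$ by $\Psi^K$ changes $\M$ by at most $C|\Psi-\Psi^K|_2$ in expected trace norm. By the resolvent identity, {\bf G1} and Lemma \ref{lem:cont}(a), it suffices to prove the theorem for $\Psi^K$ with $K$ fixed. Truncation is Lipschitz, so from now on
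\[
|\Psi|_\infty\le K,\qquad|\Psi|_4\le C,\qquad\sup_{|s|\le C_n/n}|\Psi(\cdot+s)-\Psi|_4\to0
\]
for some sequence $C_n\to\infty$. Constants may depend on $K$ and $v$.

\emph{Step 2: smoothing.} Let $q=\lceil n/\sqrt{C_n}\rceil$, and let $\Psi'$ be the Fej\'er mean of $\Psi$ of degree $q$. The Fej\'er kernel has mass $O(n/(qC_n))=o(1)$ outside $|s|\le C_n/n$. So $|\Psi'-\Psi|_4\to0$, and Lemma \ref{lem:mom} allows $\Psi$ to be replaced by $\Psi'$ in $\M$.

Put $\theta_k=2\pi k/n$, $\Psi_k=\Psi'(\theta_k)$, $c_k=\cos(\tau\theta_k)$, $\h_k=c_k\Psi_k\Psi_k^*$ and $a_k=\|\Psi_k\|^2$. By Bernstein's inequality, the derivative of the Fej\'er kernel has $L^1$ norm at most $q$. Hence the step function with value $\Psi_k$ on $|\theta-\theta_k|\le\pi/n$ is within $Cq/n=o(1)$ of $\Psi'$ in $L^4(\Lambda)$. Each of these cells has $\Lambda$-measure $1/p$, so
\begin{equation}\label{eq:ak}
a_k\le K^2,\qquad\sum_{k=1}^na_k^2\le Cp .
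\end{equation}
By Lemma \ref{lem:cont}(b), $\G$ may be replaced by the solution for the system that gives mass $1/p$ to each $\h_k$. The symbols $\G$ and $\cQ$ refer to this system for the rest of the section.

\emph{Step 3: wrapping.} Read the time indices of the innovations modulo $n$. This changes at most $2q+\tau$ summands of $\M$. The new summands form a cyclic interval. For large $n$, their sum has the law of a sum of $2q+\tau$ consecutive original summands. By Lemma \ref{lem:mom}, the change is $O(\sqrt{(q+\tau)/n})$ in expected trace norm. Parseval's identity gives the wrapped matrix as
\[
\M^\circ=\frac1p\sum_{k=1}^n(c_k\xi_k\xi_k^*-\h_k),\qquad\xi_k=\frac1{\sqrt n}\Psi_k\sum_{t=1}^nZ_te^{\ic t\theta_k}.
\]

\subsection{Reduction to Gaussian innovations}

Lindeberg's method is used in the form given by \citet{Cha}. For $x=(j,s)$ and $y=(l,t)$, put
\[
\C_{xy}=\frac1{pn}\sum_kc_ke^{\ic(s-t)\theta_k}\Psi_ke_je_l^\top\Psi_k^*,
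\qquad\mbox{so that}\qquad
\M^\circ=\sum_{x,y}\C_{xy}(Z_xZ_y-\delta_{xy}).
\]
By Parseval's identity and $\|\Psi_k\|_F^2\le pa_k$,
\[
\iota_x:=\sum_y\|\C_{xy}\|_F^2\le\frac1{pn}\sum_ka_k\|\Psi_ke_j\|^2 .
\]
Thus \eqref{eq:ak} gives $\max_x\iota_x\le C/n$ and $\sum_x\iota_x\le Cp$. By Cauchy--Schwarz, also $\sum_x\|\C_{xx}\|_F^2\le p^{-2}\sum_{j,k}\|\Psi_ke_j\|^4\le C$. The terms with $x=y$ therefore contribute $O(p^{-1/2})$ in expected trace norm and can be dropped, for Gaussian innovations as well.

The remaining matrix $\M'$ is affine in each $Z_x$. Its slope $\V_x=\sum_{y\ne x}(\C_{xy}+\C_{yx})Z_y$ is Hermitian and independent of $Z_x$, and $\mE\|\V_x\|_F^3\le C\iota_x^{3/2}$ by Lemma \ref{lem:quad}. Let $f=\tr\N[(\M'+\bb)^{-1}-\G(\bb)]$. This function is bounded, and its derivatives in $Z_x$ satisfy
\[
|\partial f|\le Cp^{-1/2}\|\V_x\|_F,\qquad|\partial^2f|\le Cp^{-1}\|\V_x\|_F^2,\qquad|\partial^3f|\le Cp^{-1}\|\V_x\|_F^3 .
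\]
So the third derivative of $|f|^2$ is at most $Cp^{-1}\|\V_x\|_F^3$ in modulus. Replacing the $Z_x$ by standard normal variables one at a time changes $\mE|f|^2$ by at most $Cp^{-1}\sum_x\iota_x^{3/2}\le Cn^{-1/2}$.

\subsection{Deterministic equation}

Let the innovations be Gaussian. Group the frequencies into blocks $\beta=\{k,-k\}$ modulo $n$, of size one or two. Let $\Xi_\beta$ have columns $\xi_k$, $k\in\beta$, and let $c_\beta,a_\beta$ be the common values of $c_k,a_k$. The $\Xi_\beta$ are independent, and $\mE\xi_k\xi_l^*=\delta_{kl}\Psi_k\Psi_k^*$. Put $\R=(\M^\circ+\bb)^{-1}$ and $\bar\R=\mE\R$. Let $\R_\beta$ be the resolvent after $p^{-1}c_\beta\Xi_\beta\Xi_\beta^*$ has been subtracted from $\M^\circ$. Write $O_4(x)$ for a quantity whose $L^4$ norm is at most $Cx$.

Since $\|\Xi_\beta\|_F^2/p=O_4(a_\beta)$, one has $\tn{\R-\R_\beta}=O_4(a_\beta/p)$. Burkholder's inequality over the blocks and \eqref{eq:ak} give
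\begin{equation}\label{eq:conc}
\tr\N(\R-\bar\R)=O_4(p^{-1/2})\qquad\mbox{uniformly in }\|\N\|\le1 .
\end{equation}
Define $\Q_\beta(\N)=p^{-1}c_\beta\Xi_\beta^*\R_\beta\N\Xi_\beta$ and $\bar\Q_\beta(\N)=\mathrm{diag}(\tr(\h_k\bar\R\N)\colon k\in\beta)$, and omit the argument when $\N=\I$. Conditioning on $\R_\beta$, Lemma \ref{lem:quad} and \eqref{eq:conc} yield
\begin{equation}\label{eq:Qconc}
\Q_\beta(\N)-\bar\Q_\beta(\N)=O_4(a_\beta p^{-1/2}),\qquad
\mE\Q_\beta(\N)-\bar\Q_\beta(\N)=O(a_\beta^2/p).
\end{equation}
The resolvent identity gives $(\I+\Q_\beta)\Xi_\beta^*\R=\Xi_\beta^*\R_\beta$. Hence $(\I+\Q_\beta)^{-1}=\I-p^{-1}c_\beta\Xi_\beta^*\R\Xi_\beta=O_4(1)$, and
\[
\Tr\big(p^{-1}c_\beta\N\Xi_\beta\Xi_\beta^*\R\big)=\Tr\Q_\beta(\N)-\Tr\big[\Q_\beta(\I+\Q_\beta)^{-1}\Q_\beta(\N)\big].
\]
Assume first that $v\ge2K^2$, so that $\|\bar\Q_\beta\|\le1/2$. By \eqref{eq:Qconc} and H\"older's inequality, replacing every $\Q_\beta$ by $\bar\Q_\beta$ changes the expectation of the right side by $O(a_\beta^2p^{-1/2})$. Sum over $\beta$ and divide by $p$. The first terms cancel the centering of $\M^\circ$, leaving
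\[
\mE\tr(\N\M^\circ\R)=-\tr\big(\N\cQ(\bar\R)\bar\R\big)+O(p^{-1/2}).
\]
Since $\M^\circ\R=\I-\bb\R$ and $\N$ is arbitrary, $(\bb-\cQ(\bar\R))\bar\R=\I+\mathbf e$ with $\tn{\mathbf e}=O(p^{-1/2})$. Therefore
\[
\bar\R-\G=\G\mathbf e+\G[\cQ(\bar\R)-\cQ(\G)]\bar\R,\qquad
\|\cQ(\bar\R)-\cQ(\G)\|\le\frac4p\sum_ka_k^2\,\tn{\bar\R-\G}.
\]
For $v$ above some $v_0(K)$, this gives $\tn{\bar\R-\G}=O(p^{-1/2})$. Together with \eqref{eq:conc}, the theorem follows for such $v$.

For general $v$, the function $w\mapsto\tr\N[(\M+\bb-w\I)^{-1}-\G(\bb-w\I)]$ is holomorphic and bounded by $4/v$ on $\Im w>-v/2$. It tends to zero in probability at the points $\ic(v_0+1/l)$, $l\ge1$. By Montel's theorem, such a function is small at $0$ if it is small enough at sufficiently many of these points. This completes the proof. \qed

\section{Proofs of Theorems \ref{thm:kol} and \ref{thm:stable}}\label{sec:pf:kol}

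\subsection{Normalization of the coordinates}

Fix $0<\eta<\bar d-1/4$ and put $L=\log(1/\eps)$. Split the coordinates into four groups, and define $\T=\mathrm{diag}(t_j)$ as follows:
\[
\begin{array}{llll}
J_{\rm l}=\{d_j\ge1/4+\eta\}\colon&t_j=\eps^{d_j};\qquad&J_{\rm s}=\{d_j\le1/4-\eta\}\colon&t_j=\eps^{1/4};\\[3pt]
J_{\rm c}=\{d_j=1/4\}\colon&t_j=(\eps/L)^{1/4};\qquad&J_{\rm e}=\{0<|d_j-1/4|<\eta\}\colon&t_j=\eps^{\bar d}.
\end{array}
\]
From now on, $\M$, $\h$, $\cQ$ and $\G$ refer to the transfer function $\tilde\Psi=\T(1-e^{\ic\theta})^{-\D}\Phi$. Thus
\[
\M=\eps^{-1}\T\B^{-1}(\bS_\tau-\Sigma_\tau)\B^{-\top}\T .
\]
Substitute $\theta=\eps u$, so that $d\Lambda=du/(2\pi)$ on $|u|\le\pi/\eps$. Let $\bP$ be the coordinate projection on $J_{\rm l}$ and $\bP^\perp=\I-\bP$. Since $|1-e^{\ic\theta}|\asymp|\theta|$, one has $\|\bP\tilde\Psi\|\le Ce_1$ and $\|\bP^\perp\tilde\Psi\|\le Ce_2$, where
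\[
e_1(u)=\max(|u|^{-\bar d},|u|^{-1/4-\eta}),\qquad
e_2(u)=\eps^\eta|u|^{\eta-1/4}+(L|u|)^{-1/4}+\eps^{\bar d-1/4-\eta}|u|^{-1/4-\eta}.
\]
The function $e_1$ is in $L^2(|u|\le1)$ and in $L^4(|u|\ge1)$. Also $e_2=o(e_1)$ uniformly on $|u|\le1$, and
\begin{equation}\label{eq:e2}
\sup_{|u|\ge1}e_2\to0,\qquad\int_1^{\pi/\eps}e_2^4\,du\le C,\qquad\int_1^Le_2^4\,du\to0 .
\end{equation}
These bounds give {\bf G1}. For $|s|\le C/n$ and $|u|\ge p^{-1/2}$ one has $|s/\theta|\le Cp^{-1/2}$. So {\bf A3} gives $\|\tilde\Psi(\theta+s)-\tilde\Psi(\theta)\|=o(e_1+e_2)$, uniformly on this range. The range $|u|<p^{-1/2}$ contributes $o(1)$ to the integral in {\bf G2}, because $2\bar d<1$. Hence Theorem \ref{thm:gen} applies to $\M$.

\begin{lemma}\label{lem:split}
Let $\h_{\rm l}(u)=\bP(-\ic u)^{-\D}\Phi(0)\Phi(0)^\top(\ic u)^{-\D}\bP$. Consider the system formed by $(du/2\pi,\h_{\rm l})$ on $\mR$ and by the two systems $(du/4\pi,\pm\bP^\perp\h\bP^\perp)$ on $L<|u|\le\pi/\eps$. Its solution differs from $\G(\bb)$ by $o(1)$ in $\tn{\cdot}$, uniformly in $\Im\bb\le-v\I$.
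\end{lemma}

\begin{proof}
Modify $(\Lambda,\h)$ in stages, using Lemma \ref{lem:cont}. Fix $\rho\in(0,1)$. By (a), replacing $\h$ by $\h_{\rm l}$ on $|u|\le\rho$ costs $O(\rho^{1-2\bar d})$. On $\rho<|u|\le L$ one has, uniformly, $\cos(\tau\theta)\to1$ and
\[
\|\tilde\Psi-\bP(-\ic u)^{-\D}\Phi(0)\|\le o(e_1)+Ce_2 .
\]
By (b) and \eqref{eq:e2}, the same replacement on this range costs $o(1)$. Since $\int_L^\infty e_1^4du\to0$, (b) also allows $\h$ to be replaced by $\bP^\perp\h\bP^\perp$ on $|u|>L$, and a separate copy of $\{|u|>L\}$ carrying $\h_{\rm l}$ to be added. Finally, divide the part carrying $\bP^\perp\h\bP^\perp$ into two halves and change the sign of one. This costs $o(1)$ by (c) and \eqref{eq:e2}. Now let $\rho\to0$.
\end{proof}

\subsection{Absence of mass near zero}

\begin{lemma}\label{lem:anti}
For $0<v\le1$, with the supremum taken over all Hermitian $\bH$,
\[
\limsup_n\sup_{\bH}v\tr\Im\G(\bH-\ic v\I)\le\gamma(v)^2:=\delta_\eta+C_\eta v^{2-4\bar d}.
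\]
\end{lemma}

\begin{proof}
With $\J$ as in \eqref{eq:ward}, the inverse of $\J^{1/2}\G\J^{1/2}$ has imaginary part $-\I$. So $\|\J^{1/2}\G\J^{1/2}\|\le1$, and \eqref{eq:imQ} gives
\begin{equation}\label{eq:energy}
\int\frac{(\Im\kappa)^2}{|1+\kappa|^2}\,d\Lambda=\tr\big(\Im\G\,\Im\cQ(\G)\big)\le\tr(\J\,\Im\G)\le1 .
\end{equation}
By {\bf A3}, $|\Im\kappa|\ge c|\cos\tau\theta|\,p^{-1}\sum_jt_j^2|\theta|^{-2d_j}\Im G_{jj}$. Let $y_{\rm l},y_{\rm s},y_{\rm c},y_{\rm e}$ be the sums of $p^{-1}\Im G_{jj}$ over the four groups. On each of the three ranges below, $\cos\tau\theta\ge1/2$ and $\|\h\|\le Cv$ for large $n$, so that $|1+\kappa|\le C$.

On $v^{-2}\le u\le2v^{-2}$ one has $|\Im\kappa|\ge cv^{4\bar d}y_{\rm l}$, and \eqref{eq:energy} gives $y_{\rm l}\le Cv^{1-4\bar d}$. On $1/2\le(\tau+1)\theta\le1$ one has $|\Im\kappa|\ge c\sqrt\eps\,y_{\rm s}$, which gives $y_{\rm s}\le C$. On $\eps^{1/2}\le\theta\le\eps^{1/4}$ one has $|\Im\kappa|\ge c(\eps/(L\theta))^{1/2}y_{\rm c}$, which gives $y_{\rm c}\le C$. Finally, $vy_{\rm e}\le|J_{\rm e}|/p$.
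\end{proof}

By Theorem \ref{thm:gen}, Lemma \ref{lem:anti} and Cauchy--Schwarz,
\begin{equation}\label{eq:anti}
\limsup_n\sup_{\bH}\mE\tn{v(\M+\bH-\ic v\I)^{-1}}\le\gamma(v).
\end{equation}
In particular, the expected proportion of eigenvalues of $\M+\bH$ in $[-v,v]$ is at most $\sqrt2\gamma(v)+o(1)$. By {\bf A4}, $\gamma(v)$ vanishes when first $v\to0$ and then $\eta\to0$.

For a probability measure $\mu$ with Stieltjes transform $s_\mu$, put
\[
\sigma_v(\mu)=\frac2\pi\int\arctan\frac xv\,d\mu(x)=\frac2\pi\int_v^\infty\Re s_\mu(\ic w)\,dw .
\]
Since $(2/\pi)\arctan(v/|x|)\le v/|x-\ic v|$, both $A=(-\infty,0)$ and $A=(-\infty,0]$ satisfy
\begin{equation}\label{eq:sign}
|1-2\mu(A)-\sigma_v(\mu)|\le\int\frac{v\,d\mu(x)}{|x-\ic v|}\le\big(v\Im s_\mu(\ic v)\big)^{1/2}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:kol}}

Equation \eqref{eq:master} is \eqref{eq:dyson} for the transfer function $\sqrt\eps\,\Psi$ and $\bb=-z\I$. So Lemma \ref{lem:exist} gives existence, uniqueness and the distribution $F_{\tau,n}$.

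Let $\hat\mu_{\bH}$ be the ESD of $\M+\bH$, and let $\mu_{\bH}$ have Stieltjes transform $\tr\G(\bH-z\I)$. For $w\ge2$, both transforms at $\ic w$ are within $C/w^2$ of $\tr(\bH-\ic w\I)^{-1}$ in expectation. This follows from $\mE\tn{\M}\le C$ and \eqref{eq:tail}. Theorem \ref{thm:gen} and dominated convergence then give
\begin{equation}\label{eq:sigma}
\sup_{\bH}\mE|\sigma_v(\hat\mu_{\bH})-\sigma_v(\mu_{\bH})|\to0 .
\end{equation}
Put $\bH_x=-x\eps^{-1}\T\B^{-1}\B^{-\top}\T$. By Sylvester's law of inertia, $\hat F_\tau(x)=\hat\mu_{\bH_x}(-\infty,0]$.

A deterministic counterpart of this identity is obtained by tensorization. Keep $p$ and $n$ fixed, and consider the process with transfer function $\Psi\otimes\I_N$, dimension $Np$ and sample size $Nn$, as $N\to\infty$. The measure $\Lambda$ does not depend on $N$. Both $\sqrt\eps\,\Psi\otimes\I_N$ and $\tilde\Psi\otimes\I_N$ satisfy {\bf G1} and {\bf G2}, because translation is continuous in $L^2$. By uniqueness, the solutions of their equations are the original solutions tensored with $\I_N$. Theorem \ref{thm:gen} shows that the analogues of $\hat F_\tau$ and $\hat\mu_{\bH_x}$ converge weakly in probability to $F_{\tau,n}$ and $\mu_{\bH_x}$. Sylvester's law holds for each $N$. Hence, at every continuity point $x$ of $F_{\tau,n}$,
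\[
\mu_{\bH_x}(-\infty,0)\le F_{\tau,n}(x)\le\mu_{\bH_x}(-\infty,0].
\]

Combining this with Lemma \ref{lem:anti} and \eqref{eq:anti}--\eqref{eq:sigma} gives
\[
\limsup_n\sup_x\mE|\hat F_\tau(x)-F_{\tau,n}(x)|\le\gamma(v),
\]
where $x$ ranges over the continuity points. The left side does not depend on $v$ or $\eta$, so it is zero. Continuity points are dense, so the bound extends to all $x$ and to left limits. For a fixed integer $l$, monotonicity bounds the Kolmogorov distance by $1/l$ plus the largest discrepancy, of values or of left limits, at the $i/l$-quantiles of $F_{\tau,n}$, $0<i<l$. Letting $n\to\infty$ and then $l\to\infty$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:stable}}

Here $\T$ is a multiple of $\I$. Conditions {\bf G1}, {\bf G2} and Lemma \ref{lem:split} used only the boundedness and equicontinuity of $\Phi$. They therefore hold with $\B\Phi$ in place of $\Phi$, and then $\M=a_n(\bS_\tau-\Sigma_\tau)$. Fix $z\in\mC^+$, take $\bb=-z\I$ and write $\kappa_n=\tr(\Omega\G)$.

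If $d>1/4$, take $\eta\le d-1/4$, enlarging $\bar d$ if necessary. By Lemma \ref{lem:split}, the system can be replaced by $(du/2\pi,|u|^{-2d}\Omega)$. The substitution $w=u^{-2d}$ gives
\[
\cQ(\G)=\frac\alpha\pi\,\Omega\int_0^\infty\frac{\kappa_nw^{1-\alpha}}{1+\kappa_nw}\,dw=c_\alpha\kappa_n^{\alpha-1}\Omega .
\]
If $d=1/4$, the range $|u|\le1$ can be deleted by Lemma \ref{lem:cont}(a). On the rest $\|\h\|\to0$ uniformly. With $\Omega_\theta=\B\Phi(\theta)\Phi(\theta)^*\B^\top$, equicontinuity gives, in operator norm,
\[
\cQ(\G)=\frac1{2\pi L}\int_{\eps<|\theta|\le\pi}\frac{\cos^2\tau\theta}{|1-e^{\ic\theta}|}\tr(\Omega_\theta\G)\,\Omega_\theta\,d\theta+o(1)=\frac{\kappa_n}\pi\,\Omega+o(1).
\]
In both cases $\G^{-1}=-z\I-c_\alpha\kappa_n^{\alpha-1}\Omega+o(1)$, and this matrix is bounded. Thus $\Im\kappa_n\ge\Im z\,\tr(\Omega\G\G^*)$ stays away from zero. Every limit point of $\kappa_n$ lies in $\mC^+$ and solves the second equation in \eqref{eq:stable}. The right side of that equation is a bounded holomorphic self-map of $\mC^+$ in $\kappa$, so it has at most one fixed point by the Schwarz--Pick lemma. Hence $\kappa_n\to\kappa(z)$ and $\tr\G\to s(z)$. By \eqref{eq:tail}, $s$ is the Stieltjes transform of a probability measure. Theorem \ref{thm:gen} completes the proof. \qed

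\section{Proof of Theorem \ref{thm:inertia}}\label{sec:pf:inertia}

\subsection{Rotation of a self-similar equation}

The following deterministic lemma is the source of the inertia formula. In it, $\tr$ may be any positive multiple of the trace.

\begin{lemma}\label{lem:rot}
Let $\D$ be diagonal with entries in $(1/4,1/2)$. Let $\h(u)=|u|^{-\D}\Omega_\pm|u|^{-\D}$ for $\pm u>0$, where $\Omega_\pm>0$, and let $d\Lambda=du/(2\pi)$ on $\mR$. Put $\E=e^{-2\pi\ic\D}$. For every $v>0$ there is $\R>0$ such that
\[
\G(v\E)=e^{\ic\pi\D}\R\,e^{\ic\pi\D}.
\]
In particular, $\tr[\E\G(v\E)]=\tr\R$ is real.
\end{lemma}

\begin{proof}
\emph{Step 1: a positive solution.} The map $\cQ$ is holomorphic on the open set $\mathcal U$ of matrices whose numerical range avoids $(-\infty,0]$. Indeed, $\kappa/\tr\h$ lies in the numerical range, so $|1+\kappa|\ge c(1+|\kappa|)$ locally uniformly on $\mathcal U$. On positive definite matrices, the function
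\[
\R\mapsto v\tr\R-\tr\log\R+\int[\kappa-\log(1+\kappa)]\,d\Lambda,\qquad\kappa=\tr(\h\R),
\]
is finite, and it tends to infinity when an eigenvalue tends to $0$ or $\infty$. A minimizer satisfies $\R^{-1}=v\I+\cQ(\R)$.

For real $\zeta$, the substitution $u\to e^\zeta u$ gives $\cQ(e^{\zeta\D}\R e^{\zeta\D})=e^\zeta e^{-\zeta\D}\cQ(\R)e^{-\zeta\D}$. So $\R_\zeta=e^{\zeta\D}\R e^{\zeta\D}$ satisfies
\begin{equation}\label{eq:rot}
\R_\zeta^{-1}=ve^{-2\zeta\D}+e^{-\zeta}\cQ(\R_\zeta).
\end{equation}
By analytic continuation, \eqref{eq:rot} holds along the imaginary axis for as long as $\R_\zeta$ stays in $\mathcal U$. At $\zeta=\ic\pi$ it is \eqref{eq:dyson} with $\bb=v\E$. It thus suffices to show, for all $0<\phi\le\pi$, that
\begin{equation}\label{eq:sector}
\mbox{the numerical range of $\R_{\ic\phi}$ lies in }S_\phi=\{w\ne0\colon0<\arg w<\phi\}.
\end{equation}

\emph{Step 2: small angles.} Put $\Y=\D\R+\R\D$. Differentiating \eqref{eq:rot} at $\zeta=0$ shows that $\Y$ is a fixed point of the affine map
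\[
\mathcal T(\Y')=\R\big[2v\D+\cQ(\R)-\mathcal P(\Y')\big]\R,\qquad
\mathcal P(\Y')=\int\frac{\tr(\h\Y')}{(1+\kappa)^2}\,\h\,d\Lambda .
\]
The map $\mathcal P$ preserves positivity, and $\R\mathcal P(\R)\R\le\R\cQ(\R)\R<\R$. Hence $\mathcal T$ is a strict contraction on Hermitian matrices for the norm $\|\R^{-1/2}\Y'\R^{-1/2}\|$. If $0\le\Y'\le\R$, then $0<2\D<\I$ gives
\[
0<2v\R\D\R\le\mathcal T(\Y')\le\R[2v\D+\cQ(\R)]\R<\R .
\]
The unique fixed point therefore satisfies $0<\Y<\R$. Since $\R_{\ic\phi}=\R+\ic\phi\Y+O(\phi^2)$, \eqref{eq:sector} holds for small $\phi$.

\emph{Step 3: continuation.} Suppose that \eqref{eq:sector} holds for all $\phi<\phi_0$, where $0<\phi_0\le\pi$. Then \eqref{eq:rot} holds at $\zeta=\ic\phi$ for these $\phi$. The set $S_\phi$ is a convex cone, so $\kappa=\tr(\h\R_{\ic\phi})\in S_\phi$. Also $\kappa/(1+\kappa)\in S_\phi$, because $0<\arg(1+\kappa)<\arg\kappa$. By \eqref{eq:rot}, the numerical range of $\R_{\ic\phi}^{-1}-ve^{-2\ic\phi\D}$ lies in the closed sector $\{-\phi\le\arg w\le0\}$, with $0$ included. By continuity the same is true at $\phi_0$.

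The numerical range of $ve^{-2\ic\phi_0\D}$ lies in the interior of this sector, again because $0<2\D<\I$. Hence so does that of $\R_{\ic\phi_0}^{-1}$. Since $x^*\A x=\overline{y^*\A^{-1}y}$ for $y=\A x$, \eqref{eq:sector} holds at $\phi_0$. It is an open condition in $\phi$, so it holds on all of $(0,\pi]$.
\end{proof}

\subsection{Proof of part (a)}

Let $\D^\circ$ have entries $d_j$ on $J_{\rm l}$ and $1/4$ elsewhere, and put $\E=e^{-2\pi\ic\D^\circ}$. Then $\Im\E\le-\sin(2\pi\bar d)\I$. For $\bb=v\E$, the system of Lemma \ref{lem:split} decouples into the blocks $J_{\rm l}$ and $J_{\rm l}^c$, so its solution is $\G_1\oplus\G_2$. Lemma \ref{lem:rot} applies to the first block. On the second, $\E=-\ic\I$ and the system is invariant under $\h\to-\h$. So $-\G_2^*$ is also a solution, and uniqueness makes $-\ic\G_2$ Hermitian. Thus $\tr[\E(\G_1\oplus\G_2)]$ is real. By Lemma \ref{lem:split} and Theorem \ref{thm:gen},
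\begin{equation}\label{eq:real}
\mE\big|\Im\tr[\E(\M+v\E)^{-1}]\big|\to0\qquad\mbox{for every }v>0 .
\end{equation}

For $\Im\bb<0$, define $\vartheta(\bb)=-\pi^{-1}\Im\tr\log(\M+\bb)$ with the principal logarithm. As $w\to\infty$, $\vartheta(w\E)\to2\tr\D^\circ$. Consequently
\[
\vartheta(v\E)-2\tr\D^\circ=\frac1\pi\int_v^\infty\Im\tr[\E(\M+w\E)^{-1}]\,dw .
\]
Since $\tr[\E(w\E)^{-1}]$ is real, the integrand is at most $C\tn{\M}/w^2$ in modulus. By \eqref{eq:real} and dominated convergence, $\mE|\vartheta(v\E)-2\tr\D^\circ|\to0$.

On the segment from $v\E$ to $-\ic v\I$, the resolvent identity gives $\tn{(\M+\bb)^{-1}}\le C\tn{(\M-\ic v\I)^{-1}}$, where $C$ depends only on $\bar d$. Integrating along the segment,
\[
|\vartheta(v\E)-\vartheta(-\ic v\I)|\le C\tn{v(\M-\ic v\I)^{-1}}.
\]
Also $2\vartheta(-\ic v\I)=1-\sigma_v(\hat\mu_{\mathbf 0})$. By \eqref{eq:anti} and \eqref{eq:sign},
\[
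\limsup_n\mE\Big|\frac{n_-(\M)}p-\frac2p\sum_jd_j^*\Big|\le C\gamma(v)+2\eta ,
\]
and the same bound holds with $p-n_+(\M)$ in place of $n_-(\M)$. The matrices $\M$ and $\bS_\tau-\Sigma_\tau$ are congruent. Letting $v\to0$ and then $\eta\to0$ proves (a). \qed

\subsection{Proof of part (b)}

By Lemma \ref{lem:inertia}, the matrix $\B$ changes each eigenvalue by a bounded positive factor. The claimed limits are monotone in $s$ and continuous at the values considered, so it suffices to take $\B=\I$. Then $\bS_\tau-\Sigma_\tau=\eps\T^{-1}\M\T^{-1}$.

Let $s<1/4$. Since $t_j\le\eps^{1/4}$, Lemma \ref{lem:inertia} bounds the number of $|\lambda_i|\le\eps^{1-2s}$ by the number of eigenvalues of $\M$ of modulus at most $\eps^{1/2-2s}=o(1)$. By \eqref{eq:anti} this is negligible, and (a) gives the claim.

Let $s>1/4$ and $\eta<s-1/4$. The two counts are $n_+(\pm\M-\Delta)$, with $\Delta=\eps^{-2s}\T^2$. The diagonal entries of $\Delta$ tend uniformly to $0$ on $J=\{j\colon d_j\ge s+\eta\}$ and to $\infty$ on $J'=\{j\notin J_{\rm e}\colon d_j\le s-\eta\}$. The number $p_0$ of remaining coordinates satisfies $p_0/p\le\delta_\eta+F^D([s-\eta,s+\eta])+o(1)$.

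Fix $K,\rho>0$. The spectral decomposition gives $\M=\M'+\M''$ with $\|\M'\|\le K$ and $\mathrm{rank}\,\M''\le p\tn{\M}/K$. On $J\cup J'$,
\[
\pm\M'-\Delta\le(\pm\M'_{JJ}+\rho\I)\oplus\big((K+K^2/\rho)\I-\Delta_{J'J'}\big),
\]
and the second block is negative definite for large $n$. Lemma \ref{lem:inertia} then yields
\begin{equation}\label{eq:sandwich}
n_+(\pm\M_{JJ}-\rho\I)\le n_+(\pm\M-\Delta)\le n_+(\pm\M_{JJ}+\rho\I)+2p\tn{\M}/K+p_0 .
\end{equation}
Pass to a subsequence along which $|J|/p$ converges. If the limit is zero, the terms involving $\M_{JJ}$ are $o(p)$. Otherwise, the coordinates in $J$ form a process that satisfies Assumption \ref{assu:A} and has no group $J_{\rm e}$. Its normalized matrix is congruent to $\M_{JJ}$ by a bounded diagonal matrix with bounded inverse. By \eqref{eq:anti} for this process, the shifts $\pm\rho\I$ are negligible as $\rho\to0$. By (a),
\[
n_+(\M_{JJ})=\sum_{j\in J}(1-2d_j)+o_P(p),\qquad n_+(-\M_{JJ})=\sum_{j\in J}2d_j+o_P(p).
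\]
In \eqref{eq:sandwich}, let $n\to\infty$, then $K\to\infty$ and $\rho\to0$, and finally $\eta\to0$. \qed

\subsection{Proof of Corollary \ref{cor:est}}

Let $\M_m,\T_m$ and $\M_n,\T_n$ be the normalized matrices for the two sample sizes, with $\tau=0$. Then $\bS_0^{[m]}-\bS_0$ is congruent to $\M_m-\V\M_n\V$, where $\V=\sqrt{m/n}\,\T_m\T_n^{-1}$. The definition of the $t_j$ gives, for large $n$,
\[
\|\V\|\le(m/n)^{1/2-\bar d}(1+\log(n/m))^{1/4}\to0 .
\]
So $\mE\tn{\V\M_n\V}\to0$. For any $v>0$, at most $p\tn{\V\M_n\V}/v$ eigenvalues of $\V\M_n\V$ exceed $v$ in modulus. The difference between $2p\hat d$ and $n_-(\M_m)$ is at most this number plus the number of eigenvalues of $\M_m$ in $[-v,v]$. The result follows from \eqref{eq:anti} and Theorem \ref{thm:inertia}(a). \qed

\appendix
\section{Technical lemmas}

\begin{lemma}\label{lem:quad}
Let $Z=(Z_x)$ have independent real entries with mean zero, variance one and uniformly bounded fourth moments. For a matrix $\A$ of finite rank and vectors $c_x$ in a Hilbert space,
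\[
\mE|Z^\top\A Z-\Tr\A|^2\le C\|\A\|_F^2,\qquad\mE\Big\|\sum_xZ_xc_x\Big\|^4\le C\Big(\sum_x\|c_x\|^2\Big)^2 .
\]
If $Z$ is Gaussian, then also $\mE|Z^\top\A Z-\Tr\A|^4\le C\|\A\|_F^4$.
\end{lemma}

The first two bounds follow by expanding the powers. The third is the equivalence of moments for Gaussian quadratic forms.

\begin{lemma}[\citealp{HJ}, Sections 4.3 and 4.5]\label{lem:inertia}
Let $\A$ be Hermitian. If $\V$ is invertible, the $i$th largest eigenvalue of $\V\A\V^*$ equals that of $\A$ times a number between the extreme eigenvalues of $\V\V^*$. In particular, $n_\pm$ are invariant under congruence. The count $n_+$ is monotone in the semidefinite order. A Hermitian perturbation of rank $k$ changes it by at most $k$. Deleting $k$ rows and the corresponding columns does not increase it, and lowers it by at most $k$.
\end{lemma}

\end{document}
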